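# Where may a gas network with compressors be cut? Sharp convergence thresholds for nonoverlapping domain decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the nonoverlapping Robin iteration for one time step of the semilinear gas model on a network, with monotone $C^1$ friction, cuts inside the pipes, and compressors of given pressure ratio. We obtain three thresholds. First, the cycles of a network determine an explicit critical time step. Below it, the iteration converges globally for all cuts and Robin parameters. Above it, some choice of these makes the frictionless iteration diverge. Second, let each cut be the midpoint of its own node-free pipe section of length $Lc\Delta t$, where $c$ is the wave speed, and let the compression per cut along cycles be at most $U$. Then the iteration converges locally for all Robin parameters if $\sinh L>(U-1)/(U+1)$, and this bound is sharp. In particular, $L>\log(1+\sqrt2)$ suffices for every network and all ratios. Third, twice this length gives global convergence. It also keeps the iteration stable when valves and compressors are reset, within a compact set, between iterations, and for this no smaller constant works for all Robin parameters. Sharpness refers to the unrelaxed iteration.

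**Keywords:** gas networks, compressors, semilinear PDE, nonoverlapping domain decomposition, switching

## 1. Introduction

We consider the time-discrete semilinear model for gas flow in a pipe network and its solution by the domain decomposition of Leugering, Martin, Schmidt and Sirvent (2017). The network is cut, the pieces are solved in parallel with Robin conditions, and the Robin data are exchanged. Valves and compressors remain inside the pieces. The method goes back to Lions (1990); see Lagnese and Leugering (2004) and Leugering (2017, 2023) for networks. Its standard convergence proof is an energy balance. The general theories of Engström and Hansen (2022) and Pechstein (2022) likewise assume that no subdomain produces energy. A compressor, however, raises the pressure at constant flow, and so it does produce energy. Theorem 2 of Leugering et al. (2017) asserts that the iteration converges nevertheless. We show that a ring of four compressors is a counterexample.

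The aim of this article is to determine where such a network may be cut. We proceed in three steps. The first is to fix the network and allow arbitrary cuts, which leads to a critical time step (Theorem 1). The second is to keep the cuts away from the nodes and allow arbitrary networks. Here we find the exact distance needed for local convergence, and it stays bounded as the pressure ratios tend to infinity (Theorem 2). The third is to let valves and compressors change from one iteration to the next, as they do when the local problems are mixed-integer programs. This gives a larger threshold, which is again exact (Theorem 3). The last two steps rest on the fact that a compressor conserves mass. The pieces are then dissipative in an $L^1$ sense, the cuts are dissipative in an $L^2$ sense, and a sufficiently long pipe between them reconciles the two. We treat the iteration for the state equation with given controls, not the iteration for the optimality system.

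Several ingredients have precedents. Exponential energy weights are standard (Bastin and Coron, 2016), and our $L^1$ estimate is an inequality of Kato type. Order preservation in networks with compressors was studied by Zlotnik et al. (2015). Tran (2011) showed that overlapping Robin iterations can diverge and that large parameters restore convergence. The number $(U-1)/(U+1)$ is also the minor semi-axis of the ellipse that Uhl and Seifert (2019) conjectured, and Kolchinsky, Ohga and Ito (2026) proved, to contain the spectrum of a normalized Markov generator. For equal frictionless pipes, all cut at their midpoints with impedance-matched parameters, our bound is in essence a consequence of that ellipse. Theorem 2 allows arbitrary sub-networks, friction and Robin parameters, and its proof does not use the ellipse. We know of no earlier convergence threshold for this iteration in the presence of compressors.

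## 2. Modeling of networks with compressors

### 2.1. The time-discrete problem

Let $G$ be a finite graph without loops or isolated nodes. Edge $i$ is identified with $[0,\ell_i]$, and $\mathcal I_j$ is the set of edges at node $n_j$. We put $d_{ij}=-1$ at the initial node and $d_{ij}=1$ at the terminal node of an edge. One semi-implicit Euler step for the pressure $p$ and the flow $q$ is given by System 1.

**System 1.** Time-discrete network model

$$
\begin{aligned}
\beta_ip_i+\partial_xq_i&=f_i^1, &\qquad \alpha_iq_i+\partial_xp_i+g_i(x;q_i)&=f_i^2,\\
p_i(n_j)&=r_{ij}P_j\quad(i\in\mathcal I_j), & \sum_{i\in\mathcal I_j}d_{ij}q_i(n_j)&=b_j .
\end{aligned}
$$

The node pressures $P_j$ are unknown. At a node of degree one, the flow condition may be replaced with $P_j=b_j$. We have $f_i^1,f_i^2\in L^2(0,\ell_i)$, $\alpha_i=1/\Delta t$ and $\beta_i=1/(c_i^2\Delta t)$, where $c_i$ is the wave speed of the model and absorbs the cross-section.

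The factors $r_{ij}>0$ are given. They equal $1$ at ordinary junctions and open valves. A compressor of ratio $u$ has the factor $1$ on its inlet and $u$ on its outlet. A closed valve is a pair of nodes of degree one with zero flow. Throughout, we assume

$$
g_i,\ \partial_qg_i\ \text{ are continuous on }[0,\ell_i]\times\mathbb R,\qquad \partial_qg_i\ge0. \tag{1}
$$

This covers the usual friction law, a positive multiple of $q|q|/p_{\rm old}(x)$ with $p_{\rm old}$ continuous and positive.

A piece of pipe $i$ of length $\ell$ has the *reduced length* $\ell\sqrt{\alpha_i\beta_i}=\ell/(c_i\Delta t)$. We write $\tau_i$ for the reduced length of the whole pipe, and $Y_i=\sqrt{\beta_i/\alpha_i}$.

### 2.2. Cycles

The *gain* $H(Z)$ of an oriented cycle $Z$ is the product of the quotients $r_{i'j}/r_{ij}$ over its nodes $n_j$, where $Z$ enters through $i$ and leaves through $i'$. Reversing $Z$ inverts the gain.

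Suppose that numbers $w_i\ge0$ satisfy $\log H(Z)\le\sum_{i\in Z}w_i$ for all oriented cycles. Then there are $\Gamma_j>0$ such that

$$
\bigl|\log(r_{ik}\Gamma_k)-\log(r_{ij}\Gamma_j)\bigr|\le w_i\qquad\text{for each edge } i \text{ with end nodes } n_j,n_k. \tag{2}
$$

Indeed, give the passage from $n_j$ to $n_k$ along $i$ the cost $w_i+\log(r_{ij}/r_{ik})$. No closed walk has negative cost, so shortest-path potentials exist, and they serve as $\log\Gamma_j$.

## 3. Domain decomposition

### 3.1. Initial definitions

We cut the network at finitely many interior points of pipes. Each cut has its own parameter $\sigma>0$ and creates two pipe ends, which we call *ports*. At a port, let $Q$ be the flow leaving the pipe, and set

$$
h=\sigma p-Q,\qquad h'=\sigma p+Q .
$$

Given a value $h$ at every port, we solve System 1 on the cut network. At each cut, with ports $1$ and $2$, we then define $(\mathcal Th)_1=h_2'$ and $(\mathcal Th)_2=h_1'$. The iteration is

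$$
h^{l+1}=(1-\varepsilon)\,\mathcal Th^l+\varepsilon h^l,\qquad \varepsilon\in[0,1). \tag{3}
$$

For $\varepsilon=0$ and a common $\sigma$, this is System 4 of Leugering et al. (2017). Fixed points are characterized by $p_1=p_2$ and $Q_1+Q_2=0$, so they correspond to solutions on $G$.

Section 4.2 shows that $\mathcal T$ is a well-defined $C^1$ map with exactly one fixed point $h^*$. We say that (3) *converges globally* if $h^l\to h^*$ geometrically for every $h^0$, and *locally* if this holds for all $h^0$ near $h^*$. The local solutions then converge geometrically in $H^1$.

### 3.2. Rings of compressors

**Example 1.** We join $N$ compressors of ratio $u>1$, all pointing the same way, into a ring. The pipes are frictionless, have $\alpha_i=\beta_i=1$ and length $2a$, and are cut at their midpoints with $\sigma=1$. It suffices to consider zero data.

Along a pipe, $p\pm q$ is proportional to $e^{\mp x}$. Let $h_k^+$ and $h_k^-$ be the data at the ports before and after compressor $k$, and put $\rho=(u-1)/(u+1)$. The compressor conditions give

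$$
(\mathcal Th)^+_{k+1}=e^{-2a}\bigl((1+\rho)h_k^++\rho h_k^-\bigr),\qquad
(\mathcal Th)^-_{k-1}=e^{-2a}\bigl(-\rho h_k^++(1-\rho)h_k^-\bigr).
$$

Fourier modes in $k$ show that the eigenvalues are $e^{-2a}\mu$, where

$$
\mu^2-2(\cos\vartheta+\mathrm i\rho\sin\vartheta)\mu+1=0,\qquad \vartheta\in\tfrac{2\pi}{N}\mathbb Z .
$$

For $N=4$ and $\vartheta=\pi/2$, one root is $\mu=\mathrm i(\rho+\sqrt{1+\rho^2})$. Hence the unrelaxed iteration diverges if $\sinh 2a<\rho$.

For small $\vartheta>0$, one root has $\operatorname{Re}\mu=1+\sqrt{\rho\vartheta}+O(\vartheta)$. Thus, for every $u>1$, a large $N$ and a small $a$ produce an eigenvalue with real part greater than $1$. Then (3) diverges for every $\varepsilon\in[0,1)$.

**Example 2.** Friction does not remove this effect. Keep the ring, with fixed pipe lengths and the usual friction law, and let the previous time step be a stationary circulation with positive pressure. This circulation solves System 1 for every $\Delta t$, and the linearized friction is independent of $\Delta t$.

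Choose $\sigma=\Delta t^{-1/2}$. In the variables $(p,q/\sigma)$, the coefficients of the linearized pipe equations are $\beta_i/\sigma$ and $\sigma(\alpha_i+\partial_qg_i)$. Both tend to zero as $\Delta t\to\infty$, so $\mathcal T'(h^*)$ tends to the matrix of Example 1 with $a=0$. For $N=4$, $\varepsilon=0$ and all large time steps, $h^*$ is therefore an unstable fixed point.

## 4. Wellposedness and convergence

### 4.1. Differences of solutions

The difference of two solutions, and likewise a solution of the linearized problem, satisfies

$$
\beta_ip+\partial_xq=0,\qquad m_i(x)q+\partial_xp=0,\qquad m_i\ge\alpha_i, \tag{4}
$$

with continuous $m_i$. We admit complex solutions of (4). For $\theta\in[0,1]$, we define

$$
F=|p|^{\theta-1}\operatorname{Re}(q\bar p),\qquad F=0\ \text{ where } p=0 .
$$

Where $p\ne0$, differentiation gives

$$
\partial_xF=-\beta_i|p|^{1+\theta}-m_i|p|^{\theta-1}\Bigl(|q|^2-(1-\theta)\frac{(\operatorname{Re}q\bar p)^2}{|p|^2}\Bigr)\le-\beta_i|p|^{1+\theta}.
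$$

For a nonzero solution, $\operatorname{Re}(q\bar p)$ is strictly decreasing. So $p$ has at most one zero, with $F>0$ to its left and $F<0$ to its right. In all cases, therefore,

$$
F(y)-F(x)\le-\int_x^y\beta_i|p|^{1+\theta},\qquad x\le y. \tag{5}
$$

Let the node conditions hold with $b_j=0$, and let $\gamma$ be a weight with $\gamma_i(n_j)=r_{ij}\Gamma_j$. Then $p_i(n_j)/\gamma_i(n_j)$ is independent of $i$, and

$$
\sum_{i\in\mathcal I_j}d_{ij}\,\gamma_i(n_j)^{-\theta}F_i(n_j)=0. \tag{6}
$$

For $\theta=0$, no weight is needed, whatever the compressor ratios are.

We also use the following a priori bound.

**(B)** *For solutions of the pipe equations of System 1 on a fixed piece of pipe, a bound for $\|p\|_{L^1}$ implies a bound for $\|(p,q)\|_{H^1}$. For real solutions of (4), $\|p\|_\infty+\|q\|_\infty\le\mathrm{const}\,\|p\|_{L^1}$, with a constant that depends only on the piece and on $\max m_i$.*

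To see this, note that the first equation bounds the oscillation of $q$. Testing the second with a fixed bump function $\chi\ge0$ bounds $\int(\alpha_iq+g_i(x;q))\chi$. By (1), this bounds $q$. The equations then bound $\partial_xp$, $p$ and $\partial_xq$ in turn. The same steps apply to (4).

### 4.2. Existence, uniqueness, and a convergence criterion

On a single pipe with prescribed end pressures, eliminating $p$ gives the Euler–Lagrange equation of

$$
\int_0^{\ell_i}\Bigl(\frac{(\partial_xq-f_i^1)^2}{2\beta_i}+\frac{\alpha_i}2q^2+\int_0^qg_i(x;s)\,\mathrm ds-f_i^2q\Bigr)\mathrm dx+p(\ell_i)q(\ell_i)-p(0)q(0).
$$

This functional is $C^2$ and strongly convex on $H^1$. Hence there is a unique solution, and it is a $C^1$ function of the end pressures.

We regard the ports as nodes with $r_{ij}=1$, and put $\sigma_j=0$ at all other nodes. The network problem then prescribes the values of

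$$
\mathcal F_j(P)=\sigma_jP_j-\sum_{i\in\mathcal I_j}d_{ij}q_i(n_j)
$$

at the nodes where the pressure is not given. Summing (5) with $\theta=0$ for the difference $p$ of the pressures belonging to $P$ and $\tilde P$ yields

$$
\sum_i\beta_i\|p_i\|_{L^1}\le\sum_j|\mathcal F_j(P)-\mathcal F_j(\tilde P)|.
$$

The same estimate holds for the linearization. Thus the Jacobian of $\mathcal F$ is nonsingular everywhere, and $\mathcal F$ is proper by (B). By Hadamard's theorem, a proper $C^1$ map of $\mathbb R^n$ to itself with nonsingular Jacobian is a diffeomorphism (Gordon, 1972).

Consequently, the cut and the uncut problem are uniquely solvable for all pressure ratios. By the implicit function theorem, the solution is $C^1$ in $h$ and continuous in $r_{ij}$, $b_j$ and $\sigma_j\ge0$.

Now let $\mathcal N$ be a union of pipe pieces that includes one ending at each port. Suppose that, for some norm, some $k\in\{1,2\}$ and some $\delta>0$,

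$$
\|\mathcal Th-\mathcal T\tilde h\|^k+\delta\|p\|_{L^1(\mathcal N)}^k\le\|h-\tilde h\|^k \tag{7}
$$

for all $h,\tilde h$, where $p$ is the pressure difference. On bounded sets of data, the coefficients $m_i$ are bounded, so (B) gives $\|h-\tilde h\|\le\mathrm{const}\,\|p\|_{L^1(\mathcal N)}$. Hence $\mathcal T$ is a strict contraction on every ball around $h^*$. *Thus (7) implies global convergence for all $\varepsilon\in[0,1)$.*

In the estimates below, $h$ and $h'$ also denote the Robin data of a solution of (4).

### 4.3. Convergence for arbitrary cuts

We define the *critical time step*

$$
\Delta t_*=\min_{Z:\,H(Z)>1}\ \frac{2\sum_{i\in Z}\ell_i/c_i}{\log H(Z)},
$$

with $\Delta t_*=\infty$ if all cycles have gain $1$.

First, let $\eta=\Delta t/\Delta t_*<1$. We apply (2) with $w_i=2\eta\tau_i$ and interpolate $\log\gamma$ linearly between the values $\log(r_{ij}\Gamma_j)$ on each edge. Then $|\partial_x\gamma|/\gamma\le2\eta\sqrt{\alpha_i\beta_i}$, so real solutions of (4) satisfy

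$$
\partial_x\frac{pq}{\gamma}=-\frac1\gamma\Bigl(\beta_ip^2+m_iq^2+\frac{\partial_x\gamma}{\gamma}pq\Bigr)\le-(1-\eta)\frac{\beta_ip^2}{\gamma}.
$$

We integrate over the cut network. The node terms cancel by (6) with $\theta=1$, and $4\sigma pQ=h'^2-h^2$ at each port. Therefore

$$
\sum_{\rm ports}\frac{h'^2}{4\sigma\gamma}+(1-\eta)\sum_i\int_0^{\ell_i}\frac{\beta_ip^2}{\gamma}\le\sum_{\rm ports}\frac{h^2}{4\sigma\gamma}.
$$

The two ports of a cut carry the same weight, so (7) holds with $k=2$.

Next, let $\Delta t>\Delta t_*$ and $g_i=0$. There is a cycle with pipes $1,\dots,K$ and gain $H$ such that

$$
z_0:=\tfrac12\log H-\tau>0,\qquad \tau=\tau_1+\dots+\tau_K .
$$

We orient these pipes along the cycle and write $u_i$ for the pressure factor at the node between pipes $i$ and $i+1$. For a large $N$ with $N+K\in4\mathbb Z$, we make the following cuts:

- on each pipe $i+1$, one cut at distance $1/N$ from its initial node, with $\sigma^2=Y_iY_{i+1}/u_i$;
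- $N$ cuts in the middle third of pipe $1$, with $\sigma=Y_1$;
- on every other pipe, one cut at distance $1/N$ from each end that lies on the cycle, with a parameter $\sigma_0$.

For the moment, take $\sigma_0=0$. Then $h'=-h$ at the ports of the third kind, so the data vanishing at these ports form an invariant subspace. On it, the side pipes act on the cycle as closed stubs of length $1/N$.

For an eigenvector with eigenvalue $\lambda\neq0$, crossing a cut multiplies $\sigma p\pm q$ by $\lambda^{\mp1}$. Traversing pipe $i$ multiplies $V^\pm=Y_ip\pm q$ by $e^{\mp\tau_i}$.

At $\lambda=\mathrm i$, a node followed immediately by a cut of the first kind maps $(p,q)$ to $(-\mathrm iq/\sigma,-\mathrm i\sigma u_ip)$. This multiplies $V^\pm$ by $\mp\mathrm i\sqrt{u_iY_{i+1}/Y_i}$; it is the classical quarter-wave transformer.

We put $\lambda=\mathrm ie^{z/N}$. The transfer matrix $M_N(z)$ for one turn around the cycle is entire in $z$. By the above, it converges locally uniformly, as $N\to\infty$, to

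$$
\sqrt H\,\operatorname{diag}\bigl(e^{-\tau-z},e^{\tau+z}\bigr).
$$

The limit of $\det(I-M_N(z))$ vanishes at $z_0$ but not identically. By Hurwitz's theorem, $\det(I-M_N(z))$ has a zero with $\operatorname{Re}z>0$ for large $N$.

This zero gives a nonzero solution on the cycle, whose Robin data are nonzero by uniqueness. They form an eigenvector with $|\lambda|>1$. By continuity, such an eigenvalue persists for small $\sigma_0>0$. We have proved the following result.

**Theorem 1.** *Assume (1).*

*(a) If $\Delta t<\Delta t_*$, then (3) converges globally for all cuts, all Robin parameters and all $\varepsilon\in[0,1)$.*

*(b) If $\Delta t>\Delta t_*$ and $g_i=0$, there are cuts and cut-dependent Robin parameters for which (3) with $\varepsilon=0$ diverges exponentially for some $h^0$.*

In particular, compressors never destroy convergence on a tree.

### 4.4. Convergence for cuts away from the nodes

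We say that the cuts have *clearance* $a>0$ if each port is the end of a pipe piece of reduced length $a$, called its *collar*, and these pieces have disjoint interiors. The outer end of a collar may be a node.

Let $\nu(Z)$ be the number of cuts on a cycle $Z$. The *compression per cut is at most* $U\in[1,\infty)$ if

$$
H(Z)\le U^{\nu(Z)}\qquad\text{for all oriented cycles } Z .
$$

The value $U=\infty$ means that there is no restriction. We set

$$
\rho=\frac{U-1}{U+1},\qquad \theta=\frac{1-\rho^2}{1+\rho^2},
$$

with $\rho=1$ and $\theta=0$ for $U=\infty$. We assume $\sinh2a>\rho$.

For finite $U$, we apply (2) with $w_i$ equal to $\log U$ times the number of cuts on edge $i$. This gives a weight $\gamma$ that satisfies $\gamma_i(n_j)=r_{ij}\Gamma_j$, is constant on each edge between cuts, and jumps by a factor in $[1/U,U]$ at each cut. For $U=\infty$, we take $\gamma=1$.

Consider a solution of (4) on the cut network with homogeneous node conditions. For each collar, let $F$ be evaluated at its outer end, with the flow counted towards the cut. Summing (5) and (6) over the complement of the collars gives

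$$
\sum_{\rm collars}\gamma^{-\theta}F\le0. \tag{8}
$$

Suppose that $\mathcal T'(h^*)$ has an eigenvalue with $|\lambda|\ge1$. At each cut, the solution belonging to an eigenvector satisfies

$$
4\sigma\operatorname{Re}(Q_1\bar p_1+Q_2\bar p_2)=(|\lambda|^2-1)(|h_1|^2+|h_2|^2)\ge0. \tag{9}
$$

We show that (9) implies

$$
\gamma_1^{-\theta}F_1+\gamma_2^{-\theta}F_2>0, \tag{10}
$$

unless the solution vanishes on both collars. This contradicts (8).

*Normalization.* We use the reduced length as the coordinate and divide $q$ by $Y_i$. Then $\beta_i=1$, $m_i\ge1$, and each collar has length $a$. Write $\mathsf s=\sinh a$ and $\mathsf c=\cosh a$. For either orientation of a collar, with the flow counted in that orientation,

$$
\binom pq_{\rm initial}=\begin{pmatrix}A&B\\C&D\end{pmatrix}\binom pq_{\rm final},\qquad A,D\ge\mathsf c,\quad B,C\ge\mathsf s,\quad AD-BC=1. \tag{11}
$$

The inequalities follow by comparing the backward system $\dot p=m_iq$, $\dot q=p$ with the case $m_i=1$.

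*Reduction to real, frictionless collars.* The quantity $\operatorname{Re}(q\bar p)$ decreases towards the cut, strictly so for a nonzero solution. By (9), at least one of $F_1,F_2$ is therefore positive. So we may assume $F_2<0$.

On collar 2, we rotate the phase so that the outer pressure is $X_2>0$. The flow away from the cut at that end is $\varphi+\mathrm i\psi$ with $\varphi>0$, and $F_2=-X_2^\theta\varphi$. By (11),

$$
-\operatorname{Re}(Q_2\bar p_2)=(AX_2+B\varphi)(CX_2+D\varphi)+BD\psi^2\ \ge\ W:=(\mathsf cX_2+\mathsf s\varphi)(\mathsf sX_2+\mathsf c\varphi).
$$

Hence $\operatorname{Re}(Q_1\bar p_1)\ge W>0$.

We now use (11) on collar 1, with its own matrix. The outer pressure $Ap_1+BQ_1$ is nonzero, and we rotate the phase to make it positive. Then $\operatorname{Im}p_1\operatorname{Im}Q_1\le0$. So $\xi=\operatorname{Re}p_1$ and $\zeta=\operatorname{Re}Q_1$ satisfy $\xi\zeta\ge W$, and both are positive. It follows that

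$$
F_1=(A\xi+B\zeta)^\theta(C\xi+D\zeta)\ge X_1^\theta\Phi_1,\qquad X_1:=\mathsf c\xi+\mathsf s\zeta,\quad \Phi_1:=\mathsf s\xi+\mathsf c\zeta .
$$

With $\Phi_2=-\varphi$ and the vectors $X=(X_1,X_2)$, $\Phi=(\Phi_1,\Phi_2)$, we find

$$
0\le\xi\zeta-W=\sum_{j=1}^2(\mathsf cX_j-\mathsf s\Phi_j)(\mathsf c\Phi_j-\mathsf sX_j)=\cosh(2a)\,X\cdot\Phi-\tfrac12\sinh(2a)\bigl(|X|^2+|\Phi|^2\bigr).
$$

Equivalently, $|\Phi-\coth(2a)X|\le|X|/\sinh2a$.

Let $\Xi_j=(X_j/\gamma_j)^\theta$, and let $\vartheta\in[0,\pi/2)$ be the angle between $X$ and $\Xi$. Then

$$
\gamma_1^{-\theta}F_1+\gamma_2^{-\theta}F_2\ \ge\ \Xi\cdot\Phi\ \ge\ \frac{|X||\Xi|}{\sinh2a}\bigl(\cosh(2a)\cos\vartheta-1\bigr).
$$

The right-hand side is positive if $\tan\vartheta<\sinh2a$. It remains to show $\tan\vartheta\le\rho$.

*The angle.* Put $t=\log(X_2/X_1)$, $t_0=\log(\gamma_2/\gamma_1)$ and $t'=\log(\Xi_2/\Xi_1)=\theta(t-t_0)$. With $v=(t+t')/2$, the choice of $\theta$ gives

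$$
\tan\vartheta=\frac{|\sinh\frac{t-t'}2|}{\cosh v},\qquad \frac{t-t'}2=\rho^2v+(1-\rho^2)\frac{t_0}2 .
$$

Since $|t_0|\le\log U$, we have $(1-\rho^2)\sinh^2(t_0/2)\le\rho^2$. By convexity of $\sinh^2$,

$$
\sinh^2\frac{t-t'}2\le\rho^2\sinh^2v+\rho^2=\rho^2\cosh^2v .
$$

This proves (10).

Hence the spectrum of $\mathcal T'(h^*)$ lies in the open unit disk, and so does that of $(1-\varepsilon)\mathcal T'(h^*)+\varepsilon I$. In Example 1, the clearance is $a$ and the compression per cut is $u$. Together, these facts give the main result.

**Theorem 2.** *Assume (1). Let the cuts have clearance $a$, and let the compression per cut be at most $U\in[1,\infty]$.*

*(a) If*

$$
\sinh 2a>\frac{U-1}{U+1},
$$

*then (3) converges locally for all Robin parameters and all $\varepsilon\in[0,1)$. The convergence is global if the $g_i$ are affine in $q$. In particular, $2a>\log(1+\sqrt2)$ suffices for every network and all pressure ratios.*

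*(b) If the reverse strict inequality holds, there is a frictionless ring of four compressors, with this clearance and compression per cut at most $U$, on which (3) with $\varepsilon=0$ diverges.*

**Remark 1.** A cycle with $\nu$ cuts has reduced length at least $2a\nu$. Theorem 1 therefore gives global convergence for nonlinear friction as soon as $2a>\frac12\log U$. For $U=2$, this asks for $2a>0.3465\ldots$, while the sharp bound of Theorem 2 is $2a>0.3274\ldots$.

### 4.5. Convergence under switching

A *setting* $\omega$ consists of the valve positions, the pressure ratios and the values $b_j$. The pipes, cuts and Robin parameters stay fixed, and $\mathcal T_\omega$ denotes the corresponding map. For a cut on pipe $i$, put $\varsigma=\sigma/Y_i$. We assume clearance $a$ and

$$
\sinh a\,(\sinh a+\varsigma\cosh a)>1\qquad\text{at every cut}. \tag{12}
$$

This holds for all large $\sigma$, and it holds for all $\sigma>0$ exactly if $a\ge\log(1+\sqrt2)$. By (12), we can fix at each cut a number $\Theta$ with

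$$
\frac{2\varsigma}{\varsigma\mathsf c+\mathsf s}<\Theta<2\min(\varsigma\mathsf s,\mathsf c).
$$

Consider a real solution of (4) on one normalized collar. Let $X$ be the outer pressure and $w$ the flow away from the cut at that end. By (11),

$$
h=(\varsigma A+C)X+(\varsigma B+D)w,\qquad h'=(\varsigma A-C)X+(\varsigma B-D)w. \tag{13}
$$

We claim that there is a $\delta>0$, depending only on $a$, $\varsigma$ and $\Theta$, such that

$$
|h'|+\delta\|p\|_{L^1}\le|h|-\Theta w\qquad\text{whenever } X\ge0. \tag{14}
$$

We check three solutions. In each of them $p\ge0$, so $\|p\|_{L^1}$ is given by the mass balance.

1. For $(X,w)=(1,0)$, we have $p\le A$ and $\|p\|_{L^1}=C$. Thus $\|p\|_{L^1}\le\min(aA,C)$, while $|h|-|h'|=2\min(\varsigma A,C)$.
2. For $(X,w)=(0,1)$, we have $p\le B$ and $\|p\|_{L^1}=D-1$. Thus $\|p\|_{L^1}\le\min(aB,D)$. On the other hand, $|h|-|h'|-\Theta=2\min(\varsigma B,D)-\Theta$ is at least a fixed positive multiple of $\min(\varsigma B,D)$.
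3. For $h=0$ and $w=-1$, we have $Q=\varsigma/(\varsigma A+C)$ and $\|p\|_{L^1}=1-Q\le1$. Moreover, $|h'|=2Q\le2\varsigma/(\varsigma\mathsf c+\mathsf s)<\Theta$.

If $w\ge0$, the solution is a nonnegative combination of the first two. If $w<0$, it is a real multiple of the first plus $|w|$ times the third. In both cases $|h|$ is additive, and (14) follows from the triangle inequality.

For $\theta=0$, we have $F=-w\operatorname{sign}X$. Changing the sign of the solution if necessary, we get from (14)

$$
|h'|+\delta\|p\|_{L^1}\le|h|+\Theta F .
$$

For $X=0$, the sign is chosen so that $w\ge0$. We undo the normalization, divide by $\Theta$, sum over the collars and use (8) with $\theta=0$. This gives (7) with $k=1$, with $\mathcal N$ the union of the collars, and with

$$
\|h\|=\sum_{\rm ports}|h|/\Theta .
$$

Neither this norm nor $\delta$ depends on the setting.

Now let the settings range over a compact set $\Omega$. The solutions for $h=0$ are then uniformly bounded; put $R_0=\sup_\Omega\|\mathcal T_\omega0\|$. We use (7) with $\tilde h=0$. By (B), there is an $R$ such that $\|h\|\ge R$ forces $\delta\|p\|_{L^1(\mathcal N)}\ge R_0$ for every $\omega\in\Omega$. Therefore

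$$
\|\mathcal T_\omega h\|\le\max(\|h\|,R+R_0).
$$

So all large balls around $0$ are invariant under all $\mathcal T_\omega$. On such a ball, (7) and (B) bound $m_i$ on the collars uniformly in $\omega$. The maps in (3) thus have a common contraction constant $\kappa<1$ there.

If $\omega_l\to\omega$, and $h^*$ is the fixed point for $\omega$, then

$$
\|h^{l+1}-h^*\|\le\kappa\|h^l-h^*\|+\|\mathcal T_{\omega_l}h^*-\mathcal T_\omega h^*\|.
$$

The last term tends to zero, and so $h^l\to h^*$.

The next example shows that (12) cannot be weakened.

**Example 3.** Let $\mathsf s(\mathsf s+\varsigma\mathsf c)<1$. We take $\alpha_i=\beta_i=1$, no friction, zero data and $\sigma=\varsigma$.

Two identical stations are joined by $2M$ pipes of length $2a$. These are labeled $(\pm,k)$ with $k\in\mathbb Z/M\mathbb Z$ and are cut at their midpoints. Each station has two compressors $K_+$ and $K_-$ of ratio $u$. In each station, pipe $(\pm,k)$ is connected through one valve to the inlet of $K_\pm$ and through another to the outlet of $K_\mp$. All connecting pipes have length $\ell_0$. In iteration $l$, the pipes with $k\equiv l$ are open to the outlet only, and all others to the inlet only.

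In each setting, every long pipe joins two inlets or two outlets. Hence all cycles have gain $1$, and each setting by itself gives global convergence by Theorem 1.

We write the compressor condition as $p_{\rm in}=u^{-1}p_{\rm out}$. The station equations are then a square linear system whose coefficients are continuous at $(\ell_0,u^{-1})=(0,0)$. At this point, the collars open to an inlet have $X=0$, and their total flow is delivered to the one collar open to the corresponding outlet. The open connections in a station form a forest, so this limit system is uniquely solvable. It therefore suffices to prove exponential growth in the limit. Set

$$
\kappa_1=\frac{\mathsf c-\varsigma\mathsf s}{\mathsf c+\varsigma\mathsf s}\in(0,1),\qquad
\kappa_2=\frac{\varsigma\mathsf c-\mathsf s}{\varsigma\mathsf c+\mathsf s},\qquad
b=\frac{2\varsigma}{(\varsigma\mathsf c+\mathsf s)(\mathsf c+\varsigma\mathsf s)} .
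$$

Consider data that equal $\pm h_k$ at both ports of pipe $(\pm,k)$. By (13), the unrelaxed iteration preserves this form and reads

$$
h_k^{l+1}=-\kappa_1h_k^l\quad(k\not\equiv l),\qquad h_l^{l+1}=\kappa_2h_l^l-b\sum_{k\not\equiv l}h_k^l .
$$

It is solved by $h^l_{l-j}=(-z)^l(\kappa_1/z)^{j-1}$, $j=1,\dots,M$, provided that

$$
z=b\sum_{j=0}^{M-2}(\kappa_1/z)^j-\kappa_2(\kappa_1/z)^{M-1}.
$$

At $z=1$, the right-hand side tends, as $M\to\infty$, to

$$
\frac b{1-\kappa_1}=\frac1{\mathsf s(\mathsf s+\varsigma\mathsf c)}>1 .
$$

For fixed $M$, it stays bounded as $z\to\infty$. So there is a root $z>1$ for large $M$, and the product of $M$ successive iteration matrices has the eigenvalue $(-z)^M$. An eigenvalue of modulus greater than $1$ persists for small $\ell_0>0$ and large finite $u$.

We summarize this subsection.

**Theorem 3.** *Assume (1), and let the cuts have clearance $a$.*

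*(a) If (12) holds, then (3) converges globally for every network, every setting and every $\varepsilon\in[0,1)$.*

*(b) Suppose that (12) holds and that step $l$ uses an arbitrary setting $\omega_l$ from a compact set. Then the iterates are bounded, and any two sequences of iterates with the same settings approach each other geometrically. If $\omega_l$ converges, the iterates converge to the fixed point of the limit setting.*

*(c) For all $a,\varsigma>0$ with $\sinh a\,(\sinh a+\varsigma\cosh a)<1$, there are a frictionless network with these parameters and a periodic sequence of valve positions for which the unrelaxed iterates grow exponentially. Each setting in this sequence, kept fixed, gives global convergence.*

## 5. Conclusion

Compressors on cycles impose a condition of CFL type on the decomposition of an implicit time step. If the cuts are unrestricted, the condition is $\Delta t<\Delta t_*$. If each cut is centered in its own pipe section of length $Lc\Delta t$, the size of the network and the pressure ratios cease to matter. For all Robin parameters, $L>\log(1+\sqrt2)$ gives local convergence, and $L\ge2\log(1+\sqrt2)$ gives global convergence and stability under switching. When only shorter sections are available, (12) states how large the Robin parameter must be to retain the last two properties.

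Between these two lengths, we have not determined the exact threshold for global convergence with nonlinear friction and a fixed setting. Theorem 3 also does not decide whether locally optimal switching decisions eventually settle, a question raised by Leugering et al. (2017). It shows that, under (12), the state iteration remains stable whether they settle or not.
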